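# A Direct Proof of an IQC Stability Theorem for Coupled ODE/PDE Systems, with a Feedthrough Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the theorem of Barreau, Scherer, Gouaisbaut and Seuret on a linear ODE coupled to a linear one-dimensional PDE. The theorem deduces finite-gain stability from a finite-horizon Integral Quadratic Constraint (IQC) with terminal cost and two Linear Matrix Inequalities (LMIs). Our proof expands one quadratic form, integrates it and applies the Cauchy–Schwarz inequality. It needs no extended LMI and no Finsler's lemma, and the gain is explicit. The original proof uses a boundary identity which requires that the feedthrough of the ODE does not affect the boundary conditions. We recover the original statement whenever this identity holds, and we show that the statement can fail otherwise. After one matrix block is corrected, the same proof covers arbitrary feedthrough.

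## 1. Introduction

Delays, heat conduction and vibrations lead to models in which an ODE interacts with a PDE through its boundary. The IQC framework of Megretski and Rantzer (1997) allows one to treat the PDE as an uncertainty, known only through quadratic inequalities on its signals.

Two time-domain approaches turn such inequalities into stability. The first is dissipativity (Willems, 1972; Seiler, 2015). Within it, Scherer and Veenman (2018) introduced finite-horizon IQCs with a terminal cost, which were studied further by Holicki and Scherer (2022) and Khong et al. (2022). The second is graph separation (Safonov, 1980; Teel, 1996; Carrasco and Seiler, 2017). There, a quadratic form takes opposite signs on the two subsystems, and this forces the loop signals to be of the size of the disturbance. IQCs with infinite-dimensional channels are considered by Talitckii et al. (2023).

Barreau et al. (2020, Theorem 1) adapted the result of Scherer and Veenman to ODE/PDE couplings, with an LMI imposed only on a null space given by the boundary conditions. Both proofs first construct a larger LMI that contains the unknown gain, and use Finsler's lemma to show that it is feasible. We know of no shorter proof of the ODE/PDE theorem.

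The purpose of this note is to remove that construction. The estimate that replaces it is classical in graph separation, and its last step is the one used in the passivity theorem (Desoer and Vidyasagar, 1975). Our observation is that this estimate can be applied at each instant, directly to the vector on which the LMI acts. We also correct the statement for systems with feedthrough.

Section 2 describes the interconnection. Section 3 contains the theorem, its proof and a comparison with the earlier argument. Section 4 shows that the correction is needed, and Section 5 concludes.

**Notation.** The Euclidean norm and the induced matrix norm are written $|\cdot|$. The space $L_{2e}$ consists of the locally square integrable signals on $[0,\infty)$, and $\|f\|_T^2=\int_0^T|f(t)|^2dt$. The symbols $\operatorname{col}$ and $\operatorname{diag}$ denote vertical and block-diagonal stacking. For a matrix $H$, the columns of $H^\perp$ form a basis of $\ker H$, and $H^+$ is the pseudoinverse, so that $HH^+H=H$. Relations between signals hold for almost all $t\ge0$. A *constant* depends neither on time nor on the trajectory.

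## 2. Problem Statement

The setting is that of Barreau et al. (2020). The finite-dimensional part, with disturbance $d$, is

$$
\dot X=AX+Bv,\qquad y=CX+Dv,\qquad v=w+d,\qquad X(0)=0. \tag{1}
$$

The infinite-dimensional part has a state $z(x,t)\in\mathbb R^l$, $x\in[0,1]$, governed by

$$
\partial_t z=\sum_{k=0}^m F_k\,\partial_x^k z,\qquad z(\cdot,0)=0, \tag{2}
$$

where $m\geq 1$. Its boundary values are collected in

$$
b(t)=\operatorname{col}\big(z(0,t),\,z(1,t),\,\dots,\,\partial_x^{m-1}z(0,t),\,\partial_x^{m-1}z(1,t)\big),
$$

and the two parts are coupled by

$$
K_{\mathscr B}\,b=Ky,\qquad w=Lb. \tag{3}
$$

All matrices are real, constant and of compatible sizes.

A *trajectory* is a solution of (1)–(3) with $d\in L_{2e}$, $X$ locally absolutely continuous and $z\in C^1([0,\infty),H^m(0,1))$. Then $b$ is continuous, so $w$, $v$ and $y$ belong to $L_{2e}$. We do not need trajectories to exist or to be unique for a given $d$.

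**Definition 1.** The interconnection (1)–(3) is **stable** if there is a constant $\gamma$ such that $\|y\|_T\le\gamma\|d\|_T$ for every trajectory and every $T\ge0$.

## 3. Robust IQC Theorem by a Direct Estimate

### 3.1 Statement

The signals $y$ and $b$ drive a filter, which may be unstable:

$$
\dot\xi=A_\Psi\xi+B_yy+B_{\mathscr B}b,\qquad
\psi=C_\Psi\xi+D_yy+D_{\mathscr B}b,\qquad \xi(0)=0. \tag{4}
$$

**Definition 2** (Scherer and Veenman, 2018; Barreau et al., 2020). Let $M$ and $Z$ be symmetric. The **finite-horizon IQC with multiplier $M$ and terminal cost $Z$** holds if all solutions of (2)–(4) with $y,b\in L_{2e}$ satisfy

$$
\int_0^T\psi^\top M\psi\,dt+\xi(T)^\top Z\,\xi(T)\ge0\qquad\text{for all }T\ge0. \tag{5}
$$

Set $\chi=\operatorname{col}(\xi,X)$ and $\eta=\operatorname{col}(\chi,b)$. Substituting $v=Lb+d$ in (1) and (4) gives

$$
\begin{aligned}
\dot\chi&=\mathcal A\chi+\mathcal Bb+\operatorname{col}(B_yD,\,B)\,d,\qquad \chi(0)=0,\\
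\psi&=\mathcal C\chi+\mathcal Db+D_yD\,d,\\
y&=CX+DLb+Dd,
\end{aligned} \tag{6}
$$

where

$$
\left[\begin{array}{c|c}\mathcal A&\mathcal B\\\hline \mathcal C&\mathcal D\end{array}\right]
=\left[\begin{array}{cc|c}A_\Psi&B_yC&B_yDL+B_{\mathscr B}\\0&A&BL\\\hline C_\Psi&D_yC&D_yDL+D_{\mathscr B}\end{array}\right].
$$

For a symmetric matrix $P$, let $\mathscr L$ be the symmetric matrix of the quadratic form

$$
\eta^\top\mathscr L\eta=2\chi^\top P(\mathcal A\chi+\mathcal Bb)+(\mathcal C\chi+\mathcal Db)^\top M(\mathcal C\chi+\mathcal Db). \tag{7}
$$

This is the matrix $\mathscr L\left(P,M,\left[\begin{smallmatrix}\mathcal A&\mathcal B\\\mathcal C&\mathcal D\end{smallmatrix}\right]\right)$ of Barreau et al. (2020).

Finally, inserting the last line of (6) in (3) shows that every trajectory satisfies

$$
K_\circ\,\eta=Jd \tag{8}
$$

with

$$
K_\circ=\begin{bmatrix}0&KC&KDL-K_{\mathscr B}\end{bmatrix},\qquad J=-KD. \tag{9}
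$$

**Theorem 1.** *Let $K_\circ$ and $J$ be given by (9), or let them be any other constant matrices for which (8) holds along all trajectories. Suppose that the IQC (5) holds and that a symmetric matrix $P$ satisfies*

$$
(K_\circ^\perp)^\top\mathscr L\,K_\circ^\perp\prec0, \tag{10}
$$

$$
P_Z:=P-\operatorname{diag}(Z,0)\succeq0. \tag{11}
$$

*Then the interconnection (1)–(3) is stable.*

**Remark 1.** Theorem 1 of Barreau et al. (2020) is this statement with a strict inequality in (11) and with

$$
\bar K_\circ=\begin{bmatrix}0&KC&-K_{\mathscr B}\end{bmatrix}
$$

in place of $K_\circ$. Its proof uses the identity $\bar K_\circ\eta=0$. Whenever this identity holds along all trajectories, their theorem is the case $(K_\circ,J)=(\bar K_\circ,0)$ of ours. By (9), their theorem also holds whenever $KDL=0$.

In general, $\bar K_\circ\eta=-KDv$. The identity is therefore valid if $KD=0$, as in their examples. This condition appears in their Remark 2 on well-posedness, but not among the hypotheses of their theorem. Section 4 shows that the statement with $\bar K_\circ$ is false if $D$ is left unrestricted.

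### 3.2 Proof of Theorem 1

Take a trajectory and set

$$
\eta_0=\eta-K_\circ^+Jd,\qquad \zeta=\operatorname{col}(\eta_0,d).
$$

By (8), $K_\circ\eta_0=(K_\circ-K_\circ K_\circ^+K_\circ)\eta=0$. Hence (10) gives $\eta_0^\top\mathscr L\eta_0\le-\varepsilon|\eta_0|^2$ for a constant $\varepsilon>0$.

By (6), the signals $\chi$, $\dot\chi$, $\psi$ and $y$ are constant linear functions of $\zeta$; write $y=Y\zeta$. Thus $q=2\chi^\top P\dot\chi+\psi^\top M\psi$ is a quadratic form in $\zeta$. By (7), its terms that do not contain $d$ add up to $\eta_0^\top\mathscr L\eta_0$. So, for a constant matrix $N$ and $c=\varepsilon+|N|$,

$$
q=\eta_0^\top\mathscr L\eta_0+d^\top N\zeta\;\le\;c\,|d|\,|\zeta|-\varepsilon|\zeta|^2, \tag{12}
$$

where we used $|\eta_0|^2=|\zeta|^2-|d|^2$ and $|d|\le|\zeta|$.

Since $\chi(0)=0$, we have $\int_0^Tq\,dt=\chi(T)^\top P\chi(T)+\int_0^T\psi^\top M\psi\,dt$. Using in turn (11), then (5), then (12) with the Cauchy–Schwarz inequality, we obtain

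$$
0\;\le\;\chi(T)^\top P_Z\,\chi(T)\;\le\;\int_0^Tq\,dt\;\le\;c\,\|d\|_T\|\zeta\|_T-\varepsilon\|\zeta\|_T^2. \tag{13}
$$

As $\|\zeta\|_T$ is finite, it follows that $\|\zeta\|_T\le(c/\varepsilon)\|d\|_T$. Definition 1 therefore holds with $\gamma=|Y|\,c/\varepsilon$. $\qquad\square$

**Remark 2.** The proof bounds $\xi$, $X$ and $b$ as well as $y$, since they are all linear in $\zeta$. Maximizing the right-hand side of (13) over $\|\zeta\|_T$ also gives

$$
\chi(T)^\top P_Z\,\chi(T)\le\frac{c^2}{4\varepsilon}\|d\|_T^2 .
$$

When $P_Z\succ0$, this is an ellipsoidal bound on the state, of the kind provided by the dissipativity proofs.

### 3.3 On the relation with earlier proofs

The proof of Barreau et al. (2020) performs the following operations.

1. It extends the plant and the multiplier by a performance channel depending on $\gamma$, and computes the block structure of the resulting matrix.
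2. It removes the null-space restriction by Finsler's lemma, which introduces a second parameter.
3. It shows that the extended matrix, so modified, is negative definite for large $\gamma$.
4. It restores the restriction by Finsler's lemma and expresses the trajectory in a basis of the null space.
5. It integrates and applies the IQC.

Scherer and Veenman (2018) have no null space, but they also obtain an extended LMI from Finsler's lemma before integrating.

Our proof shares operation 5 with both. Operations 1–4 are replaced by the single line (12). In the original situation $J=0$, one has $\eta_0=\eta$, so the pseudoinverse is not needed either. The extended LMI remains useful for minimizing $\gamma$ numerically, and our explicit gain is not claimed to be optimal.

Inequality (13) is a separation estimate, similar to the first step of the proof of Megretski and Rantzer (1997). Separation conditions on a null space also appear in Peaucelle et al. (2007). No separation theorem is invoked here. The comparison vector $\eta_0$ is defined instant by instant and need not solve any differential equation. For this reason, no stability of the subsystems or of the filter is required.

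## 4. Example and Discussion

Consider a scalar transport equation coupled to a first-order system with a real parameter $\kappa$:

$$
\begin{gathered}
\dot X=-X+v,\qquad y=\kappa(X+v),\qquad v=w+d,\\
\partial_tz=-\partial_xz,\qquad z(0,t)=y(t),\qquad w(t)=z(1,t).
\end{gathered}
$$

Here $b=\operatorname{col}(b_0,b_1)$, $K_{\mathscr B}=[\,1\;\;0\,]$, $L=[\,0\;\;1\,]$, $K=1$ and $C=D=\kappa$. The PDE acts as a unit delay, so the loop is well posed in the usual sense, by the method of steps.

Take the static filter $\psi=b$ and $M=\operatorname{diag}(1,-1)$. The IQC holds without terminal cost, because

$$
\int_0^T(b_0^2-b_1^2)\,dt=\int_0^1z(x,T)^2\,dx\ge0 .
$$

With $P=\tfrac12$, condition (11) holds strictly, and

$$
\eta^\top\mathscr L\eta=-X^2+Xb_1+b_0^2-b_1^2. \tag{14}
$$

If a filter state is desired, one may add $\dot\xi=-\xi$ and take $Z=0$, $P=\tfrac12I_2$. This only adds $-\xi^2$ to (14).

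**The test with $K_\circ$.** For the matrix in (9), the null space is $b_0=\kappa(X+b_1)$. On it, (14) equals

$$
-\left(\tfrac14-\kappa^2\right)(X+b_1)^2-\tfrac34(X-b_1)^2 .
$$

Theorem 1 thus proves stability for $|\kappa|<\tfrac12$.

**The test with $\bar K_\circ$.** Let $\kappa=\tfrac12$. The null space of $\bar K_\circ$ is $b_0=X/2$. On it, (14) equals

$$
-\tfrac12X^2-\left(b_1-\tfrac12X\right)^2,
$$

which is negative definite. All the printed hypotheses of Theorem 1 of Barreau et al. (2020) are therefore met.

Nevertheless, this system is unstable. Choose $f\in C^\infty(\mathbb R)$ with $f=0$ on $(-\infty,0]$ and $f=1$ on $[1,\infty)$, and set

$$
X=f,\quad v=f+\dot f,\quad y=f+\tfrac12\dot f,\quad z(x,t)=y(t-x),\quad d(t)=v(t)-y(t-1).
$$

This is a smooth trajectory with zero initial state. For $t\ge2$ we have $d(t)=0$ and $y(t)=1$. Hence $\|d\|_T$ stays bounded while $\|y\|_T\to\infty$.

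The term $KDL$ in (9) therefore cannot be omitted in general. In this example, the corrected test certifies every nonnegative $\kappa$ below the first unstable value.

## 5. Conclusion & Perspectives

Stability of the ODE/PDE interconnection follows from the IQC (5) and the LMIs (10)–(11) by one pointwise estimate and one integration. This gives the theorem of Barreau et al. (2020) in every case covered by its original proof. With the matrix (9), it also gives a valid test for arbitrary feedthrough.

Definition 2 does not involve the ODE, so the multipliers that those authors build from Legendre projections can be used unchanged in the corrected test. Assessing their conservatism on systems with feedthrough, such as neutral delay equations, is a natural next step.
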